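# A DIMENSION THRESHOLD FOR DENOISING FINITELY DEPENDENT IMAGES IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein's identity turns a noisy image into convex constraints on the finite differences of the original. We ask whether information drawn from the data, in this or any other way, can replace knowledge of the law of the image. The image is a stationary $K$-dependent field with values in $[0,B]$, observed without blur on a cube of side $N$ in $\mathbb Z^d$, in white Gaussian noise of known variance $\sigma^2$. For $d\le2$, projection onto a family of Stein constraints attains the Bayes mean-square error as $N\to\infty$, uniformly over all such laws. For $d\ge3$, $K\ge1$ and $B/\sigma$ large, no estimator does. More precisely, for any $\epsilon>0$ and $k$, if $B/\sigma$ is large enough, the worst-case excess error per pixel is asymptotically at least $(1-\epsilon)\sigma^2$, even with $N^k$ clean training samples. This is essentially the largest possible value, since the noisy image itself has error $\sigma^2$.

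## 1. INTRODUCTION

Let $\Lambda_N=\{1,\dots,N\}^d$ and $n=N^d$. We consider the recovery of $\overline x\in[0,B]^{\Lambda_N}$ from

$$y=\overline x+\sigma u, \tag{1}$$

where $u$ is standard white Gaussian noise. A set theoretic method projects $y$ onto an intersection of convex sets, each of which expresses a property of $\overline x$. Combettes and Pesquet [4] used Stein's identity to obtain such sets from the data, for properties of the first-order finite differences. They calibrated these sets for stationary $K$-dependent images.

Their purpose was to replace *a priori* information by *a posteriori* information. The natural limit of this program is the posterior mean, which uses the whole law of the image. Universal denoisers are known to approach the Bayes error for each fixed stationary law [12, 15], but the image size they need may depend on that law. We ask whether the hypotheses of [4], together with a bound on the pixel values, suffice to guarantee near optimality at a given size.

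The answer depends on the dimension (Theorem 4). For $d\le2$, Stein constraints on finite differences give such a guarantee. For $d\ge3$, $K\ge1$ and a large dynamic range $B/\sigma$, no method does: there are laws under which the posterior mean removes almost all the noise, while a given estimator removes almost none. This impossibility is our main result, and we know of no earlier one of its kind for finitely dependent fields.

The threshold is the one predicted by Imry and Ma [11] for phase coexistence in disordered media. Our planar argument follows the rounding principle of Aizenman and Wehr [1], which was quantified in [5]. In estimation on lattices, El Alaoui and Montanari [7] proved that local rules are optimal, for a known law and almost every amount of added side information. Our lower bound exploits an exceptional parameter value, and borrows their use of the entropy of the boundary. To find that value we combine the coarse graining of Fisher, Fröhlich and Spencer [8], the Peierls argument of Ding and Zhuang [6], and an induction on volumes in the spirit of Zahradník [16]. The arguments of [6] and of its extension [3] need a symmetry between the phases. Our phases have none, and entropy inequalities take its place.

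Section 2 constructs the constraints. Section 3 states the main theorem and proves its positive parts. Section 4 constructs the counterexample.

## 2. STEIN CONSTRAINTS ON PATCHES OF FINITE DIFFERENCES

**Lemma 1** [13] *Let $U$ be a standard normal vector, and let $\phi$ be a $C^1$ function such that $\phi$ and $\nabla\phi$ have polynomial growth. Then $\mathsf E(U_v\phi(U))=\mathsf E\,\partial_v\phi(U)$.*

In [4], each test function acts on a single finite difference. We let it act on several. Let $(\psi_i)_{i\ge1}$ enumerate the functions $\cos(\sum_wh_wy_w)$ and $\sin(\sum_wh_wy_w)$, where $h\colon\mathbb Z^d\to\mathbb Q$ has finite support and $\sum_wh_w=0$. Each argument is a linear combination of first-order differences of $y$.

For the filter $h$ of $\psi_i$, put $E_i=\operatorname{supp}h\cup\{0,e_1\}$ and $c_i=|E_i|(\sqrt2\sigma+\sigma^2|h_{e_1}-h_0|)$. Write $\psi_{i,v}(y)=\psi_i(y_{v+\cdot})$, and define the vector field $\Psi_i$ by

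$$\langle x,\Psi_i(y)\rangle=\sum_{v:\,v+E_i\subset\Lambda_N}(x_{v+e_1}-x_v)\,\psi_{i,v}(y).$$

The property sets are the slabs

$$S_i=\big\{x\ \big|\ |\langle y-x,\Psi_i(y)\rangle-\sigma^2\operatorname{div}\Psi_i(y)|\le2^ic_in^{3/4}\big\}. \tag{2}$$

Our estimate $\widehat x$ is the projection of $y$ onto $S=[0,B]^{\Lambda_N}\cap\bigcap_iS_i$, with $\widehat x=0$ if $S$ is empty. With finitely many slabs of zero width and no range constraint, this would be a SURE-LET estimate [2].

**Lemma 2** *For every $\overline x\in[0,B]^{\Lambda_N}$, we have $\mathsf P(\overline x\notin S)\le n^{-1/2}$. If $\overline x\in S$, then every finite combination $\Psi=\sum_i\lambda_i\Psi_i$ satisfies*

$$\|\widehat x-\overline x\|^2\le\|\sigma u-\Psi(y)\|^2+4n^{3/4}\textstyle\sum_i2^ic_i|\lambda_i|. \tag{3}$$

*Proof.* At $x=\overline x$, the statistic in (2) is a sum of at most $n$ terms, which are centered by Lemma 1. Each has standard deviation at most $c_i/|E_i|$ and is correlated with at most $|E_i|^2$ terms. The variance is thus at most $c_i^2n$, and Chebyshev's inequality gives the first claim.

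If $\overline x\in S$, the projection inequality gives

$$\|\widehat x-\overline x\|^2\le\langle\sigma u,\widehat x-\overline x\rangle\le\|\sigma u-\Psi\|\,\|\widehat x-\overline x\|+|\langle\Psi,\widehat x-\overline x\rangle|.$$

Both points lie in every slab, so the last term is at most $2n^{3/4}\sum_i2^ic_i|\lambda_i|$. This implies (3). ∎

## 3. ASYMPTOTIC ANALYSIS

We now regard (1) as the restriction to $\Lambda_N$ of $Y=X+\sigma U$.

**Assumption 3**

i) *$X$ is a stationary field on $\mathbb Z^d$ with values in $[0,B]$;*

ii) *$X$ is $K$-dependent: its restrictions to two sets at $\ell^\infty$-distance greater than $K$ are independent;*

iii) *$U$ is an i.i.d. standard normal field independent of $X$, and $\sigma>0$ is known.*

Let $\mathcal P$ be the set of laws $P$ satisfying i) and ii). The Bayes error per pixel and the regret of an estimator $\widetilde x$ are

$$m_N(P)=\tfrac1n\mathsf E\|X_{\Lambda_N}-\mathsf E(X_{\Lambda_N}|Y_{\Lambda_N})\|^2,\qquad \mathcal R_N(\widetilde x,P)=\tfrac1n\mathsf E\|\widetilde x-X_{\Lambda_N}\|^2-m_N(P).$$

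**Theorem 4** *Suppose that Assumption 3 holds.*

i) *For every $d$ and every $P\in\mathcal P$, $\mathcal R_N(\widehat x,P)\to0$.*

ii) *If $d\le2$, then $\sup_{P\in\mathcal P}\mathcal R_N(\widehat x,P)\to0$.*

iii) *Let $d\ge3$, $\epsilon\in\,]0,1[$ and $k\in\mathbb N$. There exists $B_0=B_0(d,\epsilon,k)$ such that, if $K\ge1$ and $B\ge B_0\sigma$, then*

$$\liminf_{N\to\infty}\ \inf_{\widetilde x}\ \sup_{P\in\mathcal P}\ \mathcal R_N(\widetilde x,P)\ \ge\ (1-\epsilon)\sigma^2 .$$

*The infimum is over all estimators that use $Y_{\Lambda_N}$ and $N^k$ further independent, noise-free samples of $X_{\Lambda_N}$.*

Statement i) is of a known type [12, 15]. It shows that the unfavorable laws in iii) must vary with $N$. We obtain no rate in ii), and our constant $B_0$ is very large.

By scaling, we take $\sigma=1$ from now on. Put $m_\infty=\mathsf E(X_0-\mathsf E(X_0|Y))^2$. Then $m_\infty\le m_r\le1$, and $m_r\to m_\infty$ by martingale convergence.

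**Proposition 5** *If $d\le2$, then $m_r-m_\infty\le C(\log\log r)^{-1/2}$ for all $r\ge3$ and $P\in\mathcal P$, where $C$ depends only on $K$ and $B$.*

*Proof.* Let $m_r(s)$ be the Bayes error when the noise variance is $1/s$. Let $I_r(s)$ be the corresponding mutual information per pixel, so that $I_r'(s)=m_r(s)/2$ [9].

If $r$ divides $r'$ and $s\le2$, then $I_{r'}\le I_r\le I_{r'}+C/r$. The first inequality is subadditivity. For the second, delete the last $K$ layers of each $r$-cube in each direction. The remaining cubes are independent, and each deleted pixel costs at most $\frac12\log(1+2B^2)$. Comparing increments on $[1,1+h]$ and letting $r'\to\infty$ gives

$$m_r(1+h)\le m_\infty+C/(rh),\qquad0<h\le1. \tag{4}$$

Fix $\delta\in\,]0,1[$ and $L=\lceil e^{C'/\delta^2}\rceil$, with $C'$ large. We work on the cube of side $Lr$, with $n=(Lr)^d$ and loss $\mathcal L(x)=\|X-x\|^2/n$.

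*Some estimator has a chance of doing well.* Let $\widetilde x$ be the Bayes rule for $s=1+h$, where $h=C/(\delta Lr)$. Under that noise law $\mathsf P'$, (4) and Markov's inequality give $\mathsf P'(\mathcal L(\widetilde x)\le m_\infty+2\delta)\ge\delta/3$. Since $d\le2$,

$$\mathsf E(d\mathsf P'/d\mathsf P)^2=\big((1+h)^2/(1+2h)\big)^{n/2}\le e^{nh^2/2}\le e^{C/\delta^2}.$$

By the Cauchy–Schwarz inequality,

$$\mathsf P\big(\mathcal L(\widetilde x)\le m_\infty+2\delta\big)\ge e^{-C/\delta^2}. \tag{5}$$

*No estimator is likely to beat the posterior mean.* Let $\widehat X$ be the posterior mean on the large cube. Its Jacobian is the posterior covariance $\Sigma$. By Lemma 1,

$$2\,\mathsf E\operatorname{tr}\Sigma^2=\mathsf E\big(\|X-\widehat X\|^2(\|U\|^2-n)\big)\le Cn^{3/2}.$$

If $e(Y)$ is a unit vector parallel to $\widetilde x-\widehat X$, then $\mathcal L(\widetilde x)\ge\mathcal L(\widehat X)-\langle X-\widehat X,e\rangle^2/n$. The last term has mean $\mathsf E\langle e,\Sigma e\rangle/n\le Cn^{-1/4}$.

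Let $\check X$ be the posterior mean computed separately on each $r$-cube. Then $\mathsf E\|\widehat X-\check X\|^2=n(m_r-m_{Lr})$, and finite dependence gives $\mathsf E|\mathcal L(\check X)-m_r|\le CL^{-1/2}$. Therefore

$$\mathsf E\big(m_r-\mathcal L(\widetilde x)\big)_+\le C\big(L^{-1/4}+\sqrt{m_r-m_{Lr}}\big). \tag{6}$$

For $C'$ large, (5) and (6) show that $m_r\ge m_\infty+3\delta$ forces $m_r-m_{Lr}\ge1/L$. The sequence $m_{L^j}$ decreases and lies in $[0,1]$, so $m_{L^L}<m_\infty+3\delta$. Tiling by cubes of side $L^L$ gives $m_r\le m_\infty+5\delta$ for all $r\ge L^{L+1}$. ∎

*Proof of Theorem 4 i) and ii).* For $\psi=\sum_i\lambda_i\psi_i$, let $\psi_v$ denote its translates, and put

$$\mathcal V_\psi(P)=\mathsf E\big(U_0-\psi_{-e_1}(Y)+\psi_0(Y)\big)^2.$$

By Lemma 2, the error per pixel of $\widehat x$ is at most $\mathcal V_\psi(P)+o(1)$, uniformly in $P$.

The shift by $e_1$ is ergodic for $Y$. Hence $Y_0-\mathsf EY_0$ is the $L^2$ limit of $L^{-1}\sum_{j\le L}(Y_0-Y_{je_1})$, and the differences of $Y$ generate the same completed $\sigma$-field as $Y$. The $\psi_i$ span an algebra that generates this $\sigma$-field, so their span is dense in its $L^2$ space. By the mean ergodic theorem, the variables $\psi_{-e_1}(Y)-\psi_0(Y)$ are dense among the centered ones, which include $\mathsf E(U_0|Y)$. Thus $\inf_\psi\mathcal V_\psi(P)=m_\infty(P)\le m_N(P)$, which proves i).

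The set $\mathcal P$ is weakly compact. Each $\mathcal V_\psi$ is weakly continuous, and so is each $m_r$, by Bayes' formula and dominated convergence. If $d\le2$, Proposition 5 shows that $m_\infty$ is continuous as well. For any $\delta>0$, finitely many of the open sets $\{\mathcal V_\psi<m_\infty+\delta\}$ then cover $\mathcal P$. This proves ii). ∎

## 4. THE COUNTEREXAMPLE IN THREE OR MORE DIMENSIONS

Let $d\ge3$. We first build a 1-dependent field which encodes hidden symbols at a critical rate. It can hardly be denoised from the data alone, but it can be denoised almost perfectly once the symbols on the boundary of the cube are revealed (Proposition 11). We then perturb its law by a secret key. The key cannot be learned, yet knowing it is as useful as knowing the boundary.

### 4.1. The base field

We choose, in this order, a power of two $H$, integers $b$, $A$, $q$, and a number $t\in[0,1/2]$. In Sections 4.1–4.4, constants $c,C>0$ depend only on $d$ and $H$. All estimates there hold for $b\ge b_0(d,H)$, $A\ge A_0(d,H,b)$, and every $q$.

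Put $\mathcal N=\{0,e_1,\dots,e_d\}$, $\mathbb G=\mathbb F_2^b$ and $R=b\log2$. Identify the grid $\mathbb V=\{j/H\mid0\le j<H^2\}$ with a vector space over $\mathbb F_2$. At each site $v$, draw independently:

- a symbol $\xi_v$, uniform on $\mathbb G$;
- for $1\le j\le8b$, a uniform character $\theta_{v,j}\colon\mathbb G^{\mathcal N}\to\{\pm1\}$ and a sign $\varepsilon_{v,j}$ of mean $t$;
- a uniform linear map $\Theta_v\colon\mathbb G^{\mathcal N}\to\mathbb V$;
- $T_v$, uniform on $\{0,\dots,q-1\}$, and $D_v$, uniform on $\{\pm1,\pm2\}$.

Set $s_{v,j}=\varepsilon_{v,j}\theta_{v,j}(\xi_{v+\mathcal N})$. Set $V_v=\Theta_v(\xi_{v+\mathcal N})$, except that with probability $H^{-6}$ this value is replaced by a fresh uniform one. Write $Z'_v=((\theta_{v,j},s_{v,j})_j,\Theta_v)$ and $Z_v=(Z_v',V_v)\in\mathcal Z$. Fix a bijection $\iota$ from the values of $(Z'_v,D_v)$ onto $\{0,\dots,M-1\}$, and define

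$$X_v=A\big(MT_v+\iota(Z'_v,D_v)\big)+V_v\in[0,B_0[\,,\qquad B_0=AMq. \tag{7}$$

We call $X_v-V_v$ the *coarse level*. The law $P_0$ of $X$ is stationary and 1-dependent. Let $\omega_v$ collect everything drawn at $v$, including $U_v$.

Given $\xi$, the $Z_v$ are independent, with $\mathsf P(Z_v=z|\xi)=w_z(\xi_{v+\mathcal N})/|\mathcal Z|$, where

$$w_z(a)=\big(H^{-6}+(H^2-H^{-4})1_{\{V=\Theta a\}}\big)\prod_j\big(1+ts_j\theta_j(a)\big).$$

Let $p_0$ be the density that $Y_v$ would have if $Z_v$ were uniform, and let $\pi(\cdot|Y_v)$ be the corresponding posterior of $Z_v$. The likelihood ratio, with respect to $p_0$, of the hypothesis $\xi_{v+\mathcal N}+a$ is

$$W_v(a)=\sum_z\pi(z|Y_v)\,w_z(\xi_{v+\mathcal N}+a).$$

If $|U_v|\le A/8$, then $\pi$ gives mass at most $H^2\sum_{j\ne0}e^{-j^2A^2/10}$ to the wrong values of $Z'_v$. Hence $|\log W_v|\le7b$ and

$$\log W_v(a)=\sum_j\log\big(1+t\varepsilon_{v,j}\theta_{v,j}(a)\big)+\rho_v(a),\qquad|\rho_v|\le\eta_v=C+13b\,1_{\{|U_v|>A/8\}}. \tag{8}$$

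We take $A$ so large that $\mathsf P(|U_v|>A/8)\le1/b$ and

$$\mathsf Ee^{\lambda\eta_v^2}\le e^{C\lambda}\ \ (0\le\lambda\le b),\qquad\mathsf E(W_v(a)|\xi)\le C\ \ (a\ne0). \tag{9}$$

The first bound follows from the case $\lambda=b$ by Jensen's inequality. The second uses $\mathsf E\theta_{v,j}(a)=0$.

Put $J=\mathsf E\log W_v(0)$. Then $J\le C$ at $t=0$. Since $\frac34\log\frac32+\frac14\log\frac12>\frac18$, we have $J\ge b-C$ at $t=1/2$.

For a configuration $a$, we write $W_v(a)$ for $W_v(a_{v+\mathcal N})$. For a finite set $E$, define $\mathcal J(E)=\sum_{v\in E}\log W_v(0)$ and

$$e^{G^-(E)}=e^{-R|E+\mathcal N|}\sum_{a\in\mathbb G^{E+\mathcal N}}\prod_{v\in E}W_v(a),\qquad e^{G^+(E)}=\sum_{a\in\mathbb G^E}\prod_{v}\frac{W_v(a)}{W_v(0)},$$

where $a$ is extended by zero in the second sum. Let $\mu_E^\pm$ be the probability measures on $a$ proportional to these summands. They describe the error $a=\xi'-\xi$ of a posterior draw $\xi'$. The conditioning is on $Y_E$ for $\mu_E^-$, and on $(Y,\xi_{E^c})$ for $\mu_E^+$.

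Two sites are *adjacent* if their $\ell^\infty$-distance is one. Put $\overline E=E+\{-1,0,1\}^d$, let $E^\circ$ be the set of $v$ with $\overline{\{v\}}\subset E$, and put $\partial E=\overline E\setminus E^\circ$. Both functions $G=G^\pm$ have the following properties.

(a) $G(E)$ depends only on $\omega_{\overline E}$, and $G$ is additive over sets at distance at least 2.

(b) $\mathsf Ee^{G(E')-G(E)}\le1$ for $E'\subset E$. Indeed, $G^+$ is increasing, and $e^{G^-(E)}$ is the likelihood ratio of $Y_E$ with respect to $p_0^{\otimes E}$.

(c) The mean $g=\mathsf EG$ is translation invariant. Its increments $g(E)-g(E\setminus v)$ are nonnegative and nondecreasing in $E$. Indeed, they equal $\mathsf E\,\mathrm{KL}(P_{Y_v|Y_{E\setminus v}}\|p_0)$ for $g^-$, and the conditional entropy $\mathrm{Ent}(\xi_v|Y,\xi_{E^c})$ for $g^+$.

### 4.2. Means

Let $\kappa_r$ be the largest increment $g^\pm(\Lambda_r)-g^\pm(\Lambda_r\setminus v)$ over both signs and all $v$, with $\kappa_0=0$. By (c), deleting a site from a subset of $\Lambda_r$ lowers $g^\pm$ by at most $\kappa_r$.

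**Lemma 6** *For $g=g^\pm$ and $E\subset\Lambda_r$, $\ \big|g(E)-|E|\,g(\Lambda_r)/r^d\big|\le C\kappa_r|\partial E|$.*

*Proof.* Order the sites of $\Lambda_r$, and let $\delta_v$ be the successive increments of $g$. By (c), $g(F)\le\sum_{v\in F}\delta_v$ for every $F\subset\Lambda_r$. By (a), $g(\Lambda_r)\le g(F)+g(\Lambda_r\setminus F)+\kappa_r|\partial F|$. Applying the first bound to $F$ and to its complement gives

$$0\le\sum_{v\in F}\delta_v-g(F)\le\kappa_r|\partial F|.$$

Let $F$ be a uniformly random cyclic shift of $E$ modulo $r$. Then $\sum_{v\in F}\delta_v$ has mean $|E|g(\Lambda_r)/r^d$.

Delete from $E$ the sites that lie on a face of $\Lambda_r$ before or after the shift, and let $\tau$ be their number. Since $|E|\le r|\partial E|$, the mean of $\tau$ is at most $|\partial E|+2d|E|/r\le C|\partial E|$. What remains consists of rigidly translated pieces, at mutual distance at least 2 both before and after the shift. Hence $|g(F)-g(E)|\le\kappa_r\tau$. Also $|\partial F|\le C(|\partial E|+\tau)$. Averaging over the shift gives the result. ∎

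We measure the balance between the two phases by $\beta_0=J-R$ and

$$\beta_r=J-R+\big(g^+(\Lambda_r)-g^-(\Lambda_r)\big)/r^d.$$

Lemma 6, together with $0\le g^\pm(\Lambda_r)\le\kappa_rr^d$, gives

$$|\beta_j-\beta_r|\le C\kappa_r/(j+1),\qquad0\le j\le r. \tag{10}$$

### 4.3. Fluctuations

A *contour* is a finite connected set $\Gamma\ni0$ with connected complement. Then $\partial\Gamma$ is connected, by [14, Lemma 1], because triangles generate the cycle space of the adjacency graph. If $|\partial\Gamma|=p$, then $\partial\Gamma$ lies within distance $p$ of the origin at its closest point. So a walk of length $3p$ from the origin covers $\partial\Gamma$, and there are at most $e^{Cp}$ such contours.

For random families indexed by contours, we write $\Delta_\Gamma\lesssim\Delta'_\Gamma$ if

$$\mathsf E\sup_\Gamma\frac{(\Delta_\Gamma-\Delta'_\Gamma)_+}{|\partial\Gamma|}\le C\sqrt b .$$

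A union bound gives

$$\mathsf Ee^{\Delta_\Gamma}\le e^{C|\partial\Gamma|}\ \text{ for all }\Gamma\quad\Longrightarrow\quad\Delta_\Gamma\lesssim0. \tag{11}$$

The next lemma is the coarse-graining estimate of [8], in the form we need. It is the only place where we use $d\ge3$.

**Lemma 7** *Let $(\Delta_E)$ be indexed by finite sets, with $\Delta_\emptyset=0$ and $\mathsf Ee^{\lambda(\Delta_E-\Delta_{E'})}\le e^{Cb\lambda^2|E\triangle E'|}$ for all $\lambda\in\mathbb R$. Then $|\Delta_\Gamma|\lesssim0$.*

*Proof.* Rescale so that $Cb$ is replaced by 1. Consider contours with $|\partial\Gamma|=p$. Let $\Gamma_i$ be the union of the dyadic cubes of side $2^i$ that are more than half filled by $\Gamma$.

In a box $Q$ with sides at most $2^{i+1}$, the discrete Poincaré inequality gives $\min(|Q\cap\Gamma|,|Q\setminus\Gamma|)\le C2^i|Q\cap\partial\Gamma|$. Hence $|\Gamma_i\triangle\Gamma_{i+1}|\le C2^ip$. Moreover, the two cubes sharing a boundary face of $\Gamma_i$ contain at least $c4^i$ sites of $\partial\Gamma$. So $\Gamma_i$ has at most $f_i=Cp4^{-i}$ boundary faces, and it is empty when $f_i<1$.

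Mark one such site for each face, and list the marks in the order in which the covering walk visits them. Their successive displacements have total $\ell^1$-length at most $3dp$. There are at most $(Cp/f_i)^{Cf_i}$ such lists, and each mark determines its face up to $2d$ choices. Thus $(\Gamma_i,\Gamma_{i+1})$ takes at most $\exp(C(i+1)p4^{-i})$ values.

For $f_i\ge1$ and $x$ larger than a constant,

$$\mathsf P\big(\exists\Gamma:\ |\Delta_{\Gamma_i}-\Delta_{\Gamma_{i+1}}|>xp2^{-i/4}\big)\le2e^{C(i+1)p4^{-i}-cx^2p2^{-3i/2}}\le2e^{-cx^2p^{1/4}}.$$

Sum over $i\le C\log(2p)$ and $p\ge1$. Since $\Gamma_0=\Gamma$, we get $\sup_\Gamma|\Delta_\Gamma|/|\partial\Gamma|\le Cx$ outside an event of probability $Ce^{-cx^2}$. ∎

**Lemma 8** *Let $F=G^\pm(E_0)$ for a finite set $E_0$. Each of the following families has absolute value $\lesssim0$:*

$$\mathsf E(F|\omega_\Gamma)-\mathsf EF,\qquad\mathsf E(F|\omega_{\Gamma^c})-F,\qquad\mathcal J(\Gamma)-J|\Gamma|,\qquad\mathcal J(\Gamma-\mathcal N)-J|\Gamma-\mathcal N|.$$

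*Proof.* More generally, let $F$ be a function of finitely many arrays $\log W_v(\cdot)$ which is 2-Lipschitz for the norm $\sum_v\|\cdot\|_\infty$. We claim that, for finite $E$,

$$\mathsf E\exp\big(\lambda(F-\mathsf E(F|\omega_{E^c}))\big)\le e^{Cb\lambda^2|E|}. \tag{12}$$

For $|\lambda|\ge1$, this follows from $|F-\mathsf E(F|\omega_{E^c})|\le Cb|E|$.

Let $|\lambda|<1$. Fix $U$ and all $\omega_w$ with $w\ne v$. By (8), $F$ is then within $2\sum_{w\in v-\mathcal N}\eta_w$ of a function of the $8b$ independent pairs $(\varepsilon_{v,j},\theta_{v,j})$ with differences bounded by $2\log3$. By the inequalities of McDiarmid and Hoeffding, it is sub-Gaussian with variance proxy $C(b+\sum_{w\in v-\mathcal N}\eta_w^2)$. Put $F_1=\mathsf E(F|U,\omega_{E^c})$. A martingale decomposition over $v\in E$, followed by (9), gives

$$\mathsf Ee^{2\lambda(F-F_1)}\le\mathsf E\exp\Big(C\lambda^2\Big(b|E|+\sum_{w\in E-\mathcal N}\eta_w^2\Big)\Big)\le e^{Cb\lambda^2|E|}.$$

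As a function of a single $U_v$, $F_1$ is within $2\eta_v$ of a constant, so it is sub-Gaussian with proxy $C$. A second martingale decomposition and the Cauchy–Schwarz inequality give (12).

If $E_1\subset E_2$ differ by a finite set $E$, then $\mathsf E(F|\omega_{E_2})-\mathsf E(F|\omega_{E_1})$ is a conditional expectation of $F-\mathsf E(F|\omega_{E^c})$. It therefore satisfies the same bound. Comparing two sets through their intersection, we see that Lemma 7 applies to the first two families. For the last two, the increment between $E$ and $E'$ is a centered 1-Lipschitz function which involves at most $C|E\triangle E'|$ of the $\omega_v$. So (12) applies to it directly. ∎

### 4.4. Coexistence of the two phases

**Lemma 9** *There exists $c_0\in\,]0,1/4[$ with the following property. Suppose that $r\ge0$, $\kappa_r\le c_0b$ and $(r+1)|\beta_r|\le c_0b$. Then, for $\Lambda=\Lambda_{r+1}$ and all $v\in\Lambda$,*

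$$\mathsf E\mu^-_\Lambda(a_{v+\mathcal N}=0)\le Cb^{-1/2},\qquad\mathsf E\mu^+_\Lambda(a_v\ne0)\le Cb^{-1/2}. \tag{13}$$

*Moreover, $\kappa_{r+1}\le C\sqrt b$.*

*Proof.* Translate so that $v=0$, and consider contours $\Gamma\subset\Lambda$. Let $\Lambda'\supset\Lambda^\circ$ be a cube of side $r$.

*Step 1: free energies.* For $G=G^\pm$ and $Q\in\{\Lambda,\Lambda'\}$, put $\Delta_\Gamma=G(\Gamma^\circ)+G(Q\setminus\overline\Gamma)-G(Q)$. By (a) and (b), $\mathsf Ee^{\Delta_\Gamma}\le1$. By Jensen's inequality and (11), the conditional expectations of $\Delta_\Gamma$ given $\omega_\Gamma$ and given $\omega_{\Gamma^c}$ are both $\lesssim0$. The first term of $\Delta_\Gamma$ depends only on $\omega_\Gamma$, and the second only on $\omega_{\Gamma^c}$.

Take $Q=\Lambda$, condition on $\omega_{\Gamma^c}$, and apply Lemma 8. This gives

$$G(\Lambda\setminus\overline\Gamma)-G(\Lambda)\lesssim-g(\Gamma^\circ). \tag{14}$$

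Take $Q=\Lambda'$, condition on $\omega_\Gamma$, and apply Lemma 8 again. This gives

$$G(\Gamma^\circ)\lesssim g(\Lambda')-g(\Lambda'\setminus\overline\Gamma)\le g(\Gamma^\circ)+\kappa_r|\partial\Gamma|. \tag{15}$$

*Step 2: contour probabilities.* Define $\mathcal A=\{w\in\Lambda\mid a_{w+\mathcal N}=0\}$ under $\mu_\Lambda^-$, and $\mathcal A=\{w\in\Lambda\mid a_w\ne0\}$ under $\mu_\Lambda^+$. If $0\in\mathcal A$, filling the holes of its component gives a contour $\Gamma\subset\Lambda$ for which the event

$$\mathcal E_\Gamma=\big\{\Gamma\setminus\Gamma^\circ\subset\mathcal A,\ \ (\overline\Gamma\setminus\Gamma)\cap\mathcal A=\emptyset\big\}$$

occurs.

Consider $\mu^-_\Lambda$. On $\mathcal E_\Gamma$, the configuration vanishes on $(\Gamma+\mathcal N)\setminus\Gamma^\circ$, and each $W_w$ with $w\in\Lambda\cap(\overline\Gamma\setminus\Gamma)$ has a nonzero argument. Condition on $\xi$ and on all the other observations. By (9), the conditional mean of $e^{G^-(\Lambda)}\mu^-_\Lambda(\mathcal E_\Gamma)$ is at most

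$$C^{|\partial\Gamma|}\exp\big(\mathcal J(\Gamma)-R|\Gamma+\mathcal N|+G^+(\Gamma^\circ)+G^-(\Lambda\setminus\overline\Gamma)\big).$$

Put $\Phi_\Gamma=(J-R)|\Gamma|+g^+(\Gamma^\circ)-g^-(\Gamma^\circ)$. Then (11), (14), (15) and Lemma 8 yield

$$\log\mu^-_\Lambda(\mathcal E_\Gamma)\lesssim\Phi_\Gamma-R\,|(\Gamma+\mathcal N)\setminus\Gamma|+\kappa_r|\partial\Gamma|. \tag{16}$$

Consider $\mu_\Lambda^+$. The weight factorizes across $\overline\Gamma\setminus\Gamma$, so that

$$\mu_\Lambda^+(\mathcal E_\Gamma)=e^{G^+(\Lambda\setminus\overline\Gamma)-G^+(\Lambda)-\mathcal J(\Gamma-\mathcal N)}\sum_a\prod_{w\in\Gamma-\mathcal N}W_w(a).$$

Here the sum is over those $a\in\mathbb G^\Gamma$ that are nonzero at every site of $\Gamma\setminus\Gamma^\circ$. Each factor with $w\notin\Gamma^\circ$ has a nonzero argument. Given $\xi$ and $Y_{\Gamma^\circ}$, the sum thus has mean at most $C^{|\partial\Gamma|}e^{R|\Gamma|+G^-(\Gamma^\circ)}$. As before,

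$$\log\mu^+_\Lambda(\mathcal E_\Gamma)\lesssim-\Phi_\Gamma-J\,|(\Gamma-\mathcal N)\setminus\Gamma|+\kappa_r|\partial\Gamma|. \tag{17}$$

*Step 3: the Peierls bound.* By (10), $|J-R|\le Cc_0b$. We also have $|\Gamma^\circ|\le r|\partial\Gamma|$ and $|\partial(\Gamma^\circ)|\le C|\partial\Gamma|$, so Lemma 6 gives $|\Phi_\Gamma|\le Cc_0b|\partial\Gamma|$. As many nearest-neighbor edges leave $\Gamma$ in direction $e_i$ as in direction $-e_i$. Hence $|(\Gamma\pm\mathcal N)\setminus\Gamma|\ge c|\partial\Gamma|$.

For $c_0$ small, the right-hand sides of (16) and (17) are therefore at most $-2c_1b|\partial\Gamma|$, with $c_1>0$. By Markov's inequality, outside an event of probability $Cb^{-1/2}$ we have $\mu_\Lambda^\pm(\mathcal E_\Gamma)\le e^{-c_1b|\partial\Gamma|}$ for all $\Gamma$. Summing over contours proves (13).

*Step 4: increments.* Fano's inequality and (13) bound the increment of $g^+$ by $\log2+CRb^{-1/2}$.

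The increment of $g^-$ is $\mathsf E\log\langle W_v\rangle$, where $\langle\cdot\rangle$ is the average over $a$ with weights $\prod_{w\in\Lambda\setminus v}W_w(a)$. Put $\Omega=\langle W_v1_{\{a_{v+\mathcal N}\ne0\}}\rangle$. Then $\mathsf E\Omega\le C$ by (9), and $\Omega=\langle W_v\rangle\,\mu_\Lambda^-(a_{v+\mathcal N}\ne0)$. Hence

$$\log\langle W_v\rangle\le2\Omega+7b\,1_{\{\mu_\Lambda^-(a_{v+\mathcal N}=0)>1/2\}}.$$

By (13), the right-hand side has mean at most $C\sqrt b$. ∎

**Proposition 10** *There exists $t\in[0,1/2]$ for which (13) holds in every cube.*

*Proof.* Let $r(t)$ be the least $r\ge0$ with $(r+1)|\beta_r(t)|>c_0b$. For $b$ large, induction with Lemma 9 gives $\kappa_r\le C\sqrt b\le c_0b$ for all $r\le r(t)$. It suffices to find $t$ with $r(t)=\infty$.

Suppose there is none, and let $\chi(t)$ be the sign of $\beta_{r(t)}(t)$. If $\chi(t)=+$, then (10) gives

$$(j+1)\beta_j(t)\ge-C\sqrt b>-c_0b\qquad\text{for all }j\le r(t).$$

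Each $\beta_j$ is continuous in $t$. So for $t'$ near $t$ we have $r(t')\le r(t)$ and $\chi(t')=+$. The same argument applies to the sign $-$, and hence $\chi$ is constant. But $\beta_0(0)\le C-R<-c_0b$, whereas $\beta_0(1/2)\ge b-C-R>c_0b$. This is a contradiction. ∎

Fix this value of $t$. Let $\Lambda=\Lambda_N$ and $\zeta=\xi_{\Lambda\setminus\Lambda^\circ}$. Let $m_N^\zeta$ be the Bayes error per pixel under $P_0$ given $(Y_\Lambda,\zeta)$.

**Proposition 11** *If $H$ is large in terms of $\epsilon$, and then $b$ is large, we have $m_N(P_0)\ge1-\epsilon/2$ and $m_N^\zeta\le\epsilon/2+d/N$ for all $N$ and $q$.*

*Proof.* For the lower bound at a site $v$, reveal the coarse level of $X_v$. Let $\nu$ be the law of $\xi_{v+\mathcal N}$ given $Y_{\Lambda\setminus v}$ and $(\theta_{v,j},s_{v,j})_j$. By (8), $\nu(\xi_{v+\mathcal N})\le e^{2\eta_v}\mu_\Lambda^-(a_{v+\mathcal N}=0)$. Therefore

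$$\mathsf E\|\nu\|_2^2=\mathsf E\,\nu(\xi_{v+\mathcal N})\le Cb^{-1/2}.$$

The map $\Theta_v$ is independent of $\nu$, and it identifies two distinct points with probability $H^{-2}$. As in the leftover hash lemma [10], the image of $\nu$ under $\Theta_v$ is thus at mean squared $\ell^2$-distance at most $\mathsf E\|\nu\|_2^2$ from the uniform law. So, given $Y_{\Lambda\setminus v}$ and the coarse level, the law of $V_v$ is at mean total variation distance at most $Cb^{-1/4}$ from uniform.

It follows that the error at $v$ is at least $\mathfrak m_H-Cb^{-1/4}$, where $\mathfrak m_H$ is the Bayes error of a uniform variable on $\mathbb V$ in unit noise. Away from the ends of $[0,H]$, the posterior of such a variable is a discretized unit Gaussian. Hence $\mathfrak m_H\to1$ as $H\to\infty$.

For the upper bound, let $v+\mathcal N\subset\Lambda$; the other sites have error at most 1. Given $(Y_\Lambda,\zeta)$, the error of a posterior draw $\xi'$ on $\Lambda^\circ$ has law $\mu^+_{\Lambda^\circ}$. Take the coarse level of the possible pixel value nearest to $Y_v$, read $\Theta_v$ from it, and add $\Theta_v(\xi'_{v+\mathcal N})$. By (13), this estimate is exact except with probability $H^{-6}+Cb^{-1/2}$. Its error never exceeds $H+2|U_v|$. Its mean-square error is therefore at most $(H+3)^2(H^{-6}+Cb^{-1/2})^{1/2}$. ∎

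### 4.5. Hiding a key in the law

We now prove Theorem 4 iii). Fix $H$, $b$ and $A$ as above. The integer $q>5$ will be chosen at the end, independently of $N$. Put

$$\ell=\big\lceil(2d+k+1)\log N/\log(q/5)\big\rceil .$$

*The perturbed laws.* A *segment* is a set $\gamma=\{v,v+e_1,\dots,v+(\ell-1)e_1\}$. It is *active* if $|D|$ reads $(2,1,\dots,1)$ along it. Distinct active segments are disjoint.

A *key* is a function $f\colon\{0,\dots,q-1\}^\ell\times\mathcal Z^\ell\to\{\pm1\}$. To define $P_f$, draw $\xi$, $Z$, $T$ and $|D|$ as before. Then draw the signs of $D$ uniformly, subject to

$$\prod_{w\in\gamma}\operatorname{sign}D_w=f(T_\gamma,Z_\gamma)\quad\text{for every active }\gamma, \tag{18}$$

and define $X$ by (7).

The law $P_f$ is stationary. A constraint (18) has no effect on a set that misses a site of $\gamma$. So on a finite set $E$, the density of $P_f$ with respect to $P_0$ is

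$$\prod_{\gamma\subset E}\Big(1+1_{\{\gamma\text{ active}\}}f(T_\gamma,Z_\gamma)\prod_{w\in\gamma}\operatorname{sign}D_w\Big).$$

If $E$ is the union of two sets at distance at least 2, every segment in $E$ lies in one of them, and this density factorizes. Thus $P_f$ is 1-dependent, whatever the value of $\ell$, and $P_f\in\mathcal P$.

*The key cannot be learned.* Draw $f$ uniformly. Choose disjoint segments $\gamma_1,\dots,\gamma_m\subset\Lambda$ that cover all but $\ell N^{d-1}$ sites. Let $\widehat T_w$ be $\lfloor Y_w/(AM)\rfloor$, clipped to $\{0,\dots,q-1\}$. Someone who knows $f$ can compute the *rows*

$$F_j=f(\widehat T_{\gamma_j},\cdot)\colon\mathcal Z^\ell\to\{\pm1\}.$$

We compare this model with an *ideal model*. In it the training samples still use $f$, but each segment of the observed image has its own independent uniform key, used both in (18) and in the definition of $F_j$. In the ideal model, the observed image and its hidden variables have the base law, and they are independent of the training samples.

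Generate each row of a key when it is first consulted. The two models can then be coupled so that the samples and the $F_j$ agree, unless a word $T_\gamma$ or $\widehat T_\gamma$ consulted by a segment of the observed image is also consulted by another segment, of any sample.

In the ideal model, given $Z$, the pairs $(T_w,\widehat T_w)$ are independent. Since $|\widehat T_w-T_w|\le1+|U_w|$, each coordinate takes any given value with probability at most $5/q$. Equality of the words of two distinct segments imposes $\ell$ equations, each of which involves a new site. The coupling therefore fails with probability at most

$$6N^{2d+k}(5/q)^\ell\le6/N.$$

Estimates may be clipped to $[0,B_0]$. So every estimator has error per pixel, averaged over $f$, at least

$$m_N(P_0)-6B_0^2/N. \tag{19}$$

*The key is as useful as the boundary.* We work in the ideal model. Let $\mathcal F_j$ be generated by $Y_\Lambda,F_1,\dots,F_{j-1}$. Let $\nu_j$ be the law of $Z_{\gamma_j}$ given $\mathcal F_j$, and let $\nu'_j$ be its law given $(\mathcal F_j,\zeta)$. For $p\in\{1,2\}$ and $z\in\mathcal Z$, put

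$$\alpha_p(z,Y_w)=\mathsf E\big(1_{\{T_w=\widehat T_w,\,|D_w|=p\}}\operatorname{sign}D_w\ \big|\ Z_w=z,\,Y_w\big).$$

Given $(\xi,Z,Y)$, the pairs $(T_w,D_w)$ are independent. Given all the image variables, the row $F_j$ is uniform, except for the one entry prescribed by (18) when $\gamma_j$ is active and $\widehat T_{\gamma_j}=T_{\gamma_j}$. Hence, for $z\in\mathcal Z^\ell$,

$$\mathsf E(F_j(z)|\mathcal F_j)=\nu_j(z)\prod_{w\in\gamma_j}\alpha_{p_w}(z_w,Y_w), \tag{20}$$

where $(p_w)=(2,1,\dots,1)$. Given $(\mathcal F_j,\zeta)$, the same identity holds with $\nu_j'$.

We need a lower bound on $|\alpha_p|$ that is independent of $q$. Let $\varphi$ be the standard normal density. Let $x_\pm$ be the pixel values (7) with digits $(\widehat T_w,z,\pm p)$. Then $\alpha_p$ is $\varphi(Y_w-x_+)-\varphi(Y_w-x_-)$ divided by a sum of values of $\varphi$ at $A$-separated points, and this sum is at most 2.

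We have $|Y_w-x_\pm|\le|U_w|+AM$ and $|x_+-x_-|\ge1$. Both $X_w$ and $(x_++x_-)/2$ lie in $(2H)^{-1}\mathbb Z$. Consequently

$$|\alpha_p(z,Y_w)|\ge\tfrac14\,\varphi(|U_w|+AM)\operatorname{dist}\big(U_w,(2H)^{-1}\mathbb Z\big).$$

Thus $\sum_{z,p}|\alpha_p(z,Y_w)|^{-1}\le h(U_w)$ for a function $h$ with $C_1=\mathsf E\,h(U_w)^{1/2}<\infty$. The constant $C_1$ does not depend on $q$, $t$ or $N$.

Let $\mathcal K_j$ be the relative entropy of the law of $F_j$ given $(\mathcal F_j,\zeta)$ with respect to its law given $\mathcal F_j$. By (20) and Pinsker's inequality,

$$\|\nu_j-\nu'_j\|_1\le\sqrt{2\mathcal K_j}\prod_{w\in\gamma_j}h(U_w).$$

The inequalities of Cauchy–Schwarz and Jensen then give

$$\mathsf E\|\nu_j-\nu_j'\|_1^{1/4}\le(2\,\mathsf E\mathcal K_j)^{1/8}C_1^{\ell/2}.$$

By the chain rule for mutual information, $\sum_j\mathsf E\mathcal K_j\le\mathrm{Ent}(\zeta)\le2dRN^{d-1}$. For large $N$ we have $m\ge N^d/(2\ell)$, and so

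$$\frac1m\sum_j\mathsf E\|\nu_j-\nu_j'\|_1^{1/4}\le(8dR\,\ell/N)^{1/8}C_1^{\ell/2}. \tag{21}$$

Now choose $q$ so large that $C_1^{\ell/2}=O(N^{1/10})$. This fixes $t$ and $B_0$, and it makes the right-hand side of (21) tend to zero.

For $v\in\gamma_j$, the means of $X_v$ given $\mathcal F_j$ and given $(\mathcal F_j,\zeta)$ are the averages of $\mathsf E(X_v|Z_v,Y_v)$ under $\nu_j$ and $\nu_j'$, respectively. They differ by at most $B_0\|\nu_j-\nu'_j\|_1$. By (21), the rule that estimates $X_v$ by $\mathsf E(X_v|\mathcal F_j)$, and returns zero at the uncovered sites, has error per pixel at most $m_N^\zeta+o(1)$.

This rule uses only $Y_\Lambda$ and the rows $F_j$, so it is available to anyone who knows $f$. By the coupling, its error changes by at most $6B_0^2/N$ in the true model. Therefore

$$\mathsf E_f\,m_N(P_f)\le m_N^\zeta+o(1). \tag{22}$$

Combining (19), (22) and Proposition 11, we obtain, uniformly over all estimators $\widetilde x$,

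$$\sup_{P\in\mathcal P}\mathcal R_N(\widetilde x,P)\ \ge\ \mathsf E_f\,\mathcal R_N(\widetilde x,P_f)\ \ge\ m_N(P_0)-m_N^\zeta-o(1)\ \ge\ 1-\epsilon-o(1).$$

This completes the proof of Theorem 4. ∎
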